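# A Note on the Companion to Menger's Theorem for Loose and Tight Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** The length of a shortest Berge path between two vertices of a hypergraph equals the maximum number of disjoint cuts between them. We determine, up to constant factors, what remains of this theorem for loose paths, tight paths and all intermediate overlaps in $r$-uniform hypergraphs. For loose paths and $r=3$, distance $\ell$ forces $\Theta(\log\ell)$ disjoint cuts in the worst case. In all other cases with $r\ge3$, the number of forced cuts is bounded independently of $\ell$. It is exactly three for loose paths with $r\ge 8$ and $\ell\ge3$.

## 1 Introduction

Let $H=(V,\mathcal E)$ be a finite $r$-uniform hypergraph, possibly with parallel hyperedges, and let $s\neq t$ be two of its vertices. A *Berge path* alternates between distinct vertices and distinct hyperedges, each hyperedge containing its two neighbours in the sequence. Its hyperedges may overlap arbitrarily.

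The other standard notions of a path prescribe the overlap. For $1\le q<r$, a *$q$-path* of length $k\ge1$ consists of a sequence of $q+k(r-q)$ distinct vertices and hyperedges $e_1,\dots,e_k$, where $e_i$ is formed by the $r$ consecutive vertices starting at position $(i-1)(r-q)+1$. It leads from its first vertex to its last. It is *loose* if $q=1$ and *tight* if $q=r-1$.

We always assume that some $q$-path leads from $s$ to $t$. A *$q$-cut* is a set of hyperedges that contains a hyperedge of every such path. We write $\lambda_q(H)$ for the length of a shortest such path and $\nu_q(H)$ for the maximum number of pairwise disjoint $q$-cuts. Then

$$\min\{\lambda_q(H),3\}\le\nu_q(H)\le\lambda_q(H).\tag{1}$$

For the left inequality, group the hyperedges into those containing $s$, the others containing $t$, and the rest.

As an example, take the fifteen hyperedges $\{s,b_i,z_i\}$, $\{t,b_i,z_i\}$, $\{b_i,y_i,w\}$, $i=1,\dots,5$. A loose $st$-path runs to $w$ with one index $i$ and on to $t$ with another. Hence $\lambda_1=4$. Every 1-cut involves at least four indices, so $\nu_1=3$.

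No such gap exists for Berge paths. This was proved by Robacker [7] for graphs and by Borndörfer and Karbstein [1] for hypergraphs.

**Proposition 1 (Companion to Menger's Theorem).** *If $s$ and $t$ are joined by a Berge path, then the shortest length of such a path is the largest number of disjoint sets of hyperedges each of which meets all such paths.*

We ask how far Proposition 1 extends to $q$-paths. Let $\mu_{r,q}(\ell)$ be the minimum of $\nu_q(H)$ over all $r$-uniform hypergraphs with $\lambda_q(H)\ge\ell$. Proposition 1 gives $\mu_{2,1}(\ell)=\ell$. Our result gives the order of growth in $\ell$ for all other pairs $(r,q)$. Put $\varphi=(1+\sqrt5)/2$.

**Theorem 2.** *Let $\ell\ge1$.*

1. *$\log_\varphi(\ell+1)-1\le\mu_{3,1}(\ell)\le 2\log_2(\ell+2)-1$.*
2. *$\mu_{r,1}(\ell)\le6$ for $r\ge4$, and $\mu_{r,1}(\ell)=\min\{\ell,3\}$ for $r\ge8$.*
3. *$\mu_{r,q}(\ell)\le18r$ for $2\le q<r$.*

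The theorem follows from (1) and Propositions 3, 4 and 6 below.

The closest earlier work known to us is that of Galliot, Gravier and Sivignon [5]. They show that the vertices reachable by loose paths in rank three form an "archipelago" of islands with two-vertex entries, and they compute it in polynomial time. Section 2 uses their island structure, and merges islands in the manner of the blossoms of Edmonds [3] and Micali and Vazirani [6]. What we add is a growth rule that yields disjoint cuts while controlling path lengths. Section 4 builds on the shift graphs of Erdős and Hajnal [4]. We know of no earlier bounds on $\mu_{r,q}$ for $r\ge3$.

## 2 A Logarithmic Companion Theorem

In this section $H$ is 3-uniform, paths in $H$ are loose, and cuts are 1-cuts. Let $F_1=F_2=1,F_3=2,\dots$ be the Fibonacci numbers. Since $F_{k+2}\le\varphi^{k+1}$, the following statement gives the lower bound in Theorem 2.

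**Proposition 3.** *A 3-uniform hypergraph with $\nu_1(H)=k$ has a loose $st$-path of length at most $F_{k+2}-1$.*

The proof uses the function $g(n)=F_{n+3}-2$. It satisfies $g(0)=0$, $g(1)=1$ and $g(n+1)=g(n)+g(n-1)+2$ for $n\ge1$. Its increments are positive and nondecreasing, so

$$g(i)+1+g(j)\le g(i+j+1)\qquad(i,j\ge0).\tag{2}$$

We count a single vertex as a path of length zero. For vertex sets $X$ and $Y$, a *link* from $X$ to $Y$ is a path whose only vertex in $X$ is its first and whose only vertex in $Y$ is its last. We need one observation about links.

> **(S)** Let $X,Y\subseteq U\subseteq V$. Suppose that a path inside $U$ meets $X$ and $Y$, and that none of its hyperedges has two vertices in $X$ or two vertices in $Y$. Then $U$ contains a link from $X$ to $Y$ that is no longer than this path.

Indeed, if $X\cap Y\ne\emptyset$, take a common vertex. Otherwise take a shortest run of consecutive hyperedges that meets both sets.

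Algorithm 1 grows a set $R$ of reached vertices. Each $x\in R$ has an arrival time $a(x)$. The set $R$ is partitioned into *islands*, and each island $I$ has a birth time $b(I)$ and a *gate* $\Gamma(I)\subseteq I$. One island, the *root*, has gate $\{s\}$. All other gates have two vertices. The terms "top" and "twins" are explained below.

---

**Algorithm 1: Disjoint cuts for loose paths.**

1. $k:=0$, $R:=\{s\}$, $a(s):=0$. The only island is the root $\{s\}$, with birth time $0$.
2. **while** $t\notin R$ **do**
3. &emsp; $C_{k+1}:=$ the hyperedges that meet $R$, lie in no island, and contain no two-vertex gate.
4. &emsp; $R':=$ the vertices outside $R$ that lie in a hyperedge of $C_{k+1}$. Set $a(x):=k+1$ for $x\in R'$.
5. &emsp; Merge the islands with the same top. The union inherits gate and birth time from that top.
6. &emsp; Make each pair of twins an island that is its own gate and has birth time $k+1$.
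7. &emsp; Add every other vertex of $R'$ to the merged island met by its hyperedges in $C_{k+1}$.
8. &emsp; $R:=R\cup R'$, $k:=k+1$.
9. **return** $C_1,\dots,C_k$.

---

An *arc* is a hyperedge $\{x\}\cup\Gamma(J)$, where $J$ is an island other than the root, $x\in R$, and $a(x)<b(J)$. It leads from the island of $x$ to $J$. The arcs define a digraph $D$ on the islands. An island $M$ *dominates* $I$ if it lies on every directed path from the root to $I$.

Write $C=C_{k+1}$. Two vertices of $R'$ are *twins* if they lie in exactly the same hyperedges of $C$. A hyperedge of $C$ has at most two vertices in $R'$, so pairs of twins are disjoint. Distinct islands $I,J$ are *bridged* if

- some hyperedge of $C$ meets both, or
- there are $e,f\in C$, meeting $I$ and $J$ respectively, such that $e\cap f$ is a single vertex of $R'$.

For bridged $I,J$, let $M(I,J)$ be their latest-born common dominator. Let $S(I,J)$ be the set of islands other than $M(I,J)$ that lie on a directed path from $M(I,J)$ to $I$ or to $J$. An island is *open* if it belongs to some $S(I,J)$. The *top* of an island is its latest-born dominator that is not open.

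**Proof of Proposition 3.** We show that the following properties hold whenever line 2 is reached.

1. $b(I)\le a(x)\le k$ for all $x\in I$, and every island except the root is entered by an arc.
2. Every hyperedge of $C_1\cup\dots\cup C_k$ lies in an island or is an arc.
3. For $x\in I$, the island $I$ contains a link from $\Gamma(I)$ to $\{x\}$ of length at most $g(a(x)-b(I))$.
4. For every two-element set $X\subseteq I$ with $X\ne\Gamma(I)$, the island $I$ contains a link from $\Gamma(I)$ to $X$ of length at most $g(k-b(I))$.

They hold for $k=0$. Assume that they hold at the start of a pass. By Property 1, birth times increase strictly along $D$, every island is reachable from the root, and the root is not open. The dominators of an island lie on one directed path and therefore have distinct birth times. So $M(I,J)$ and the tops are well defined.

*Step 1: $C$ is a cut that is disjoint from $C_1,\dots,C_k$.* Disjointness follows from Property 2. Suppose that an $st$-path $e_1,\dots,e_m$ avoids $C$. We claim, for every $j$, that $e_1,\dots,e_j$ lie in $R$, and that each non-root island they meet has its gate inside one of them.

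Assume this for $j-1$, and let $y\in R$ be the vertex at which the path enters $e_j$. If $e_j$ lies in an island, the claim persists. Otherwise $e_j$ contains a two-vertex gate $\Gamma(J)$, because $e_j\notin C$. If $y\in\Gamma(J)$, then an earlier hyperedge also contains $\Gamma(J)$, which is impossible on a loose path. So $e_j=\{y\}\cup\Gamma(J)$, and again the claim persists. For $j=m$ we obtain $t\in R$, a contradiction.

*Step 2: links along directed paths.* Let $K_0,\dots,K_m$ be a directed path in $D$. Let $X$ be a vertex set that meets some $K_j$, contains no two-vertex gate, and has at most two vertices in each island. The last two conditions hold for every hyperedge of $C$. We claim that $K_0\cup\dots\cup K_m$ contains a link from $\Gamma(K_0)$ to $X$ of length at most

$$g(k-b(K_0)),\quad\text{and at most }\ g(a(x)-b(K_0))\ \text{ if }X=\{x\}.\tag{3}$$

After truncating the directed path, only $K_m$ meets $X$. For $j<m$, choose an arc $\{x_j\}\cup\Gamma(K_{j+1})$ with $x_j\in K_j$. Property 3 gives a link $L_j$ in $K_j$ from its gate to $\{x_j\}$, of length at most $g(b(K_{j+1})-b(K_j)-1)$. Property 3 or 4 gives a link $L_m$ in $K_m$ from its gate to $X\cap K_m$. If $X$ meets $\Gamma(K_m)$, we take $L_m$ to be the common vertex.

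Each $L_j$ meets its gate only in its first vertex. Hence $L_0,\dots,L_m$, joined by the chosen arcs, form a loose path. By the choice of $L_m$, this path is a link from $\Gamma(K_0)$ to $X$. Repeated use of (2) gives (3).

*Step 3: the tops.* Let $I,J$ be bridged, put $M=M(I,J)$, and let $K\in S(I,J)$. A directed path from the root to $K$ extends to $I$ or $J$, and $b(M)<b(K)$. So $M$ dominates $K$. In particular, all predecessors of $K$ belong to $S(I,J)\cup\{M\}$.

The dominators of $K$ born no later than $M$ are precisely the dominators of $M$. The later ones belong to $S(I,J)$ and are open. Thus $K$ and $M$ have the same top. This proves the first two of the following statements.

- (a) Bridged islands have the same top.
- (b) An open island has the same top as each of its predecessors.
- (c) Every island is reached from its top by a directed path of islands with that top.

For (c), walk backwards in $D$ to the first island that is not open, and apply (b).

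*Step 4: line 7 is well defined, and Properties 1 and 2 persist.* By (a), all islands that meet a given $e\in C$ have the same top. Call it $T(e)$. Moreover, $T(e)=T(f)$ for $e,f\in C$ whenever $e\cap f$ meets $R$ or is a single vertex of $R'$.

Now let $e,f\in C$ share a vertex $w\in R'$ that has no twin. The only case not yet covered is $e\cap f=\{w,w'\}\subseteq R'$. Then some $h\in C$ contains exactly one of $w,w'$. The previous observation applies to $e,h$ and to $h,f$, so $T(e)=T(f)$. Hence line 7 is well defined.

A hyperedge of $C$ that contains a pair of twins becomes an arc into the new island. Every other hyperedge of $C$ ends up inside a merged island. An old arc into $J$ remains an arc if $J$ is not open, and ends up inside a merged island by (b) if $J$ is open. Finally, a top is born no later than the islands merged with it. This gives Properties 1 and 2.

*Step 5: Properties 3 and 4 persist.* Both are trivial for the islands of line 6. Let $U$ be any other island at the end of the pass, let $T$ be the top from which it arose, and put $n=k-b(T)$. Let $X\subseteq U$ be a single vertex or a pair other than $\Gamma(T)$. In the following cases, $R$, $D$ and its islands refer to the start of the pass.

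*Case A: $X$ meets $R$ and is not a two-vertex gate.* Then (c) and Step 2 give the required link.

*Case B: $X\subseteq R'$.* Since $X$ is not a pair of twins, some $e\in C$ contains exactly one vertex of $X$. By Step 4, $e\subseteq U$. By (c) and Step 2, the set $U\cap R$ contains a link from $\Gamma(T)$ to $e$ of length at most $g(n)$. Append $e$ and apply (S). The resulting link has length at most $g(n)+1\le g(n+1)$, as required.

*Case C: $X=\Gamma(K)$ for an open island $K$.* Let $K\in S(I,J)$ and $M=M(I,J)$. There are directed paths $P_I$ and $P_J$ from $M$ to $I$ and $J$ that share only $M$. This is clear if $M\in\{I,J\}$. Otherwise it follows from Menger's theorem for digraphs, because an island other than $M$ on all paths from $M$ to $\{I,J\}$ would be a later common dominator.

Follow a directed path from $K$ towards $I$ or $J$ until it first meets $P_I\cup P_J$. This does not happen at $M$, and by symmetry we may assume that it happens on $P_I$. Continuing along $P_I$ gives a directed path $P$ from $K$ to $I$ that avoids $P_J$. Let $P'$ be the path from $T$ to $M$ given by (c), followed by $P_J$. The islands of $P$ are born after $M$, so $P$ and $P'$ are disjoint. All their islands lie in $U$.

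Suppose first that some $e\in C$ meets islands of both $P$ and $P'$. Step 2 gives disjoint links from $\Gamma(T)$ to $e$ along $P'$ and from $\Gamma(K)$ to $e$ along $P$. Join them by $e$.

If there is no such hyperedge, then $I$ and $J$ are bridged by two hyperedges $e,f$, where $e$ meets no island of $P'$ and $f$ meets no island of $P$. Take links from $\Gamma(T)$ to $f$ along $P'$ and from $\Gamma(K)$ to $e$ along $P$. Join them by $f$ and $e$.

Either way we obtain a loose path. The joining hyperedges contain no pair of twins, so the path lies in $U$. None of its hyperedges has two vertices in $\Gamma(T)$ or two in $\Gamma(K)$. Since $b(T)<b(K)\le k$, we have $n\ge1$, and (S) gives a link from $\Gamma(T)$ to $X$ of length at most

$$g(k-b(T))+2+g(k-b(K))\le g(n)+2+g(n-1)=g(n+1).$$

This completes the induction.

*Step 6: termination.* The cuts are nonempty and disjoint, so the algorithm stops, with $\kappa\le\nu_1(H)$ cuts. In the last pass, some $e\in C_\kappa$ contains $t$. Step 2, applied at the start of that pass, gives a link from $\{s\}$ to $e$ that avoids $t$ and has length at most $g(\kappa-1)$. Appending $e$ yields an $st$-path of length at most $g(\kappa-1)+1=F_{\kappa+2}-1$. ∎

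## 3 Matrices That Are Far from Ideal

The incidence matrices of minimal Berge paths and of their minimal cuts are ideal [1]. For loose paths, consider the corresponding linear program

$$\min\ \sum_{e\in\mathcal E}x_e\qquad\text{s.t.}\qquad\sum_{e\in C}x_e\ge1\ \text{ for every 1-cut }C,\qquad x\ge0.\tag{4}$$

Its value $\nu^*(H)$ is at least $\nu_1(H)$, and it would equal $\lambda_1(H)$ if the matrix were ideal. The next example shows that Proposition 3 must be exponential, even for fractional packings of cuts.

**Proposition 4.** *For every $k\ge1$ there is a 3-uniform hypergraph with $\lambda_1(H)\ge2^{k/2+1}-2$ and $\nu^*(H)<k+1$.*

Taking $k=\lceil2\log_2(\ell+2)\rceil-2$ gives the upper bound in the first part of Theorem 2.

**Proof.** For $k=1,2$, take a loose path of length $k$. Given $H$ for $k$, we construct $H'$ for $k+2$.

Take $n\ge2$ disjoint copies $H_i$ of $H$, with terminals $s_i,t_i$, and identify all $t_i$ into one vertex $w$. Add new vertices $s,t,z_1,\dots,z_n$ and the hyperedges

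$$\{s,s_i,z_i\},\qquad\{t,s_i,z_i\}\qquad(i=1,\dots,n).$$

*Branch $i$* consists of $H_i$ and these two hyperedges.

A loose $st$-path begins with some $\{s,s_i,z_i\}$ and ends with some $\{t,s_j,z_j\}$. These cannot share two vertices, so $i\ne j$. In between it consists of a loose path from $s_i$ to $w$ in $H_i$ and a loose path from $w$ to $s_j$ in $H_j$. Conversely, every such combination is a loose path. Therefore

$$\lambda_1(H')=2\lambda_1(H)+2\ge2^{(k+2)/2+1}-2.$$

It also follows that, for all but at most one $i$, a cut of $H'$ contains a new hyperedge of branch $i$ or a cut of $H_i$. Put an optimal solution of (4) on each $H_i$, put $1$ on each new hyperedge, and divide by $n-1$. The result is feasible for $H'$. Hence

$$\nu^*(H')\le\frac n{n-1}\,\bigl(\nu^*(H)+2\bigr),$$

which is less than $k+3$ for large $n$. ∎

The same construction shows that Menger's theorem itself has no approximate version for loose paths. A similar failure is known for bidirected graphs [2].

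**Corollary 5.** *For every $h\ge0$ there is a 3-uniform hypergraph, with parallel hyperedges allowed, in which any two loose $st$-paths share a hyperedge and every 1-cut has at least $2^h$ hyperedges.*

**Proof.** For $h=0$ take one hyperedge. For $h\ge1$, apply the construction with $n=3$ to the example for $h-1$, and take each new hyperedge $2^{h-1}$ times. Any two paths use a common branch, so they share a hyperedge by induction. A set of fewer than $2^h$ hyperedges has fewer than $2^{h-1}$ in each of two branches. These two branches contain a path that avoids the set. ∎

## 4 Long Paths with Boundedly Many Disjoint Cuts

In the remaining cases, not even a logarithmic bound survives.

**Proposition 6.** *For every $\ell$ there is an $r$-uniform hypergraph with $\lambda_q(H)\ge\ell$ and*

- *$\nu_q(H)\le3$, if $q=1$ and $r\ge8$;*
- *$\nu_q(H)\le6$, if $q=1$ and $r\ge4$;*
- *$\nu_q(H)\le18r$, if $2\le q<r$.*

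We first construct a multigraph with labelled edges. Fix $N\ge2$, $n>N$ and $p\in\{2,3\}$. The vertices of $G=G(N,n,p)$ are $s$, $t$ and the $N$-element subsets of $\{1,\dots,n\}$. There are two kinds of edges.

- For every $(N+1)$-element subset $Z$ and every *type* $i\in\{1,\dots,p\}$, a *shift edge* joins its *lower end* $Z\setminus\{\max Z\}$ to its *upper end* $Z\setminus\{\min Z\}$. It carries the label $(\min Z,i)$.
- For every $N$-element subset $W$ there are *terminal edges* $sW$ and $Wt$. Each carries all $p$ labels $(\min W,1),\dots,(\min W,p)$.

A path is *rainbow* if no label occurs on two of its edges.

**Lemma 7.** *Every rainbow $st$-path in $G$ has at least $2N$ shift edges.*

**Proof.** Let the path be $s,W_0,\dots,W_m,t$. Give $W_0$ height $0$. Let the height rise by one on a step from a lower to an upper end, and fall by one on a step in the other direction. By the symmetry between $s$ and $t$, we may assume that $W_m$ has nonnegative height.

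Let $j$ be maximal such that $W_0,\dots,W_j$ have height at most $0$. Then $W_j$ has height $0$, and the next edge is an upward step or leads to $t$. In both cases it carries a label $(\min W_j,i)$. The edge $sW_0$ carries all labels $(a,i)$ with $a=\min W_0$. So $\min W_j\neq a$.

A downward step deletes the largest element and inserts a new smallest one. An upward step does the opposite. As long as the heights stay in $\{-(N-1),\dots,0\}$, the element $a$ is therefore the $(d+1)$-st smallest element of the current set, where $-d$ is its height. Since $\min W_j\ne a$, the path reaches height $-N$ before $W_j$. Thus $j\ge2N$. ∎

**Lemma 8.** *Given $N$, $p$ and $c$, let $n$ be sufficiently large, and colour the edges of $G$ with $c$ colours. Then there are colours $\gamma_s,\gamma_t,\gamma_1,\dots,\gamma_p$ such that, for all types $i\ne j$, some rainbow $st$-path consists of the following, in this order:*

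- *a terminal edge of colour $\gamma_s$,*
- *$N$ downward steps of type $i$ and colour $\gamma_i$,*
- *$N$ upward steps of type $j$ and colour $\gamma_j$,*
- *a terminal edge of colour $\gamma_t$.*

**Proof.** Assign to each $(N+1)$-element set the list of colours of its $p$ shift edges and of the two terminal edges at their lower end. By Ramsey's theorem there are $h_0<\dots<h_{2N+1}$ all of whose $(N+1)$-element subsets have the same list. This list defines the colours $\gamma$. Consider the sequences

$$A=(h_0,\dots,h_{2N-1}),\qquad B=(h_0,\dots,h_{N-1},h_{N+1},\dots,h_{2N}).$$

Let $A_0,\dots,A_N$ and $B_0,\dots,B_N$ be their successive sets of $N$ consecutive terms. Then $A_0=B_0$. There are no other coincidences, because $h_N$ lies in $A_1,\dots,A_N$ and in none of the sets $B_k$. Take the path

$$s,\ A_N,\dots,A_1,\ A_0=B_0,\ B_1,\dots,B_N,\ t,$$

with type $i$ on the way down and type $j$ on the way up. It has the stated colours. For the terminal edges, this is seen by adjoining $h_{2N+1}$ to $A_N$ and to $B_N$.

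The shift edges carry the labels $(h_k,i)$ and $(h_k,j)$ for $k<N$. The labels of the two terminal edges have first coordinate $h_N$ and $h_{N+1}$, respectively. So the path is rainbow. ∎

**Proof of Proposition 6.** Choose $N\ge\max\{\ell,2\}$, and choose $n$ large in terms of $N$ and $r$. If a hypergraph has $c$ disjoint $q$-cuts, then its hyperedges can be coloured with $c$ colours so that every $q$-path from $s$ to $t$ sees all of them. We rule out such colourings.

*Loose paths, $r\ge8$.* Take $p=3$ and introduce two new vertices for each label. Replace each edge of $G$ by a hyperedge that consists of its two ends, the vertices of its labels, and enough private vertices to reach size $r$.

Two hyperedges with a common label share at least two vertices, so they never lie on the same loose path. Consecutive hyperedges of a loose path therefore meet in a vertex of $G$. It follows that the loose $st$-paths correspond exactly to the rainbow $st$-paths. They exist by Lemma 8, and they have length at least $\ell$ by Lemma 7.

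Suppose that each of them sees all colours of a 4-colouring. By Lemma 8, the colours $\gamma_s,\gamma_t,\gamma_i,\gamma_j$ are distinct for all $i\ne j$. Then $\gamma_s,\gamma_t,\gamma_1,\gamma_2,\gamma_3$ are five distinct colours, which is impossible.

*Loose paths, $r\ge4$.* Take $p=2$. Obtain $G'$ from $G$ by subdividing each terminal edge into two edges that carry one of its labels each. The rainbow $st$-paths of $G'$ are the subdivided rainbow $st$-paths of $G$. Each edge now has a single label, so the replacement above works for $r\ge4$.

Given a 7-colouring, colour each terminal edge of $G$ with the ordered pair of colours of its halves. Lemma 8 gives a loose $st$-path with at most $2+1+1+2=6$ colours.

*Overlap $q\ge2$.* We use $G'$ again. Orient the subdivided terminal edges away from $s$ and towards $t$, the shift edges of type 1 downwards, and those of type 2 upwards. Introduce one vertex for each label, and an ordered block $Q_v$ of $q$ vertices for each vertex $v$ of $G'$.

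Replace each directed edge $uv$ by a *gadget*, which is a $q$-path of length $3r$. Its vertex sequence begins with $Q_u$, ends with $Q_v$, and has the vertex of its label at position $q+r$. All its other vertices are private. The two blocks and the label vertex are at least $r$ positions apart, so no hyperedge meets two of them. The terminals of the hypergraph are the first vertex of $Q_s$ and the last vertex of $Q_t$.

The gadgets along a directed rainbow $st$-path of $G'$ concatenate to a $q$-path between the terminals. Given a colouring with $18r+1$ colours, colour each edge of $G$ with the sequence of colours of its $3r$ or $6r$ hyperedges. Lemma 8 with $i=1$ and $j=2$ gives a $q$-path with at most $6r+3r+3r+6r=18r$ colours. Hence $\nu_q\le18r$.

It remains to bound the length of an arbitrary $q$-path $P$ between the terminals. Consecutive hyperedges of $P$ share exactly $q\ge2$ vertices. So they are either consecutive in one gadget, or end hyperedges of two gadgets at a common block. The first and last hyperedges of $P$ are end hyperedges at $Q_s$ and $Q_t$. Consequently, $P$ contains all hyperedges of the gadgets along some $st$-path of the undirected graph $G'$.

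The hyperedges of $P$ that contain a given vertex are consecutive on $P$. If two of these gadgets had the same label, then two consecutive hyperedges from different gadgets would contain its vertex. They would have only that vertex in common, contradicting $q\ge2$. So the path in $G'$ is rainbow, and Lemma 7 shows that $P$ has length at least $\ell$. ∎

Two questions remain open here. The coefficient of $\log_2\ell$ in $\mu_{3,1}(\ell)$ is only located between $1/\log_2\varphi\approx1.44$ and $2$. Also, Proposition 6 concerns disjoint cuts, and we do not know whether the fractional value (4) can stay bounded as $\lambda_1$ grows for a fixed $r\ge4$.
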